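# Measurement Design for Generative Priors Is NP-Hard Below 2k+1 Rows, Even When k Rows Suffice

Claude

*Autonomous unpublished manuscript*

## Abstract

*A generic matrix with $2k+1$ rows is injective on the range of any ReLU generator with $k$ latent variables. A matrix designed for the generator can have far fewer rows. We show that, in the worst case, no efficient design method saves even one. For every fixed $k\ge2$, it is NP-hard to distinguish generators on whose range $k$ rows have condition number at most $1+\varepsilon$ from generators on whose range no $2k$ rows are injective. This holds for networks with two hidden layers that nearly preserve all latent distances. We also determine the approximation exponent above this threshold. For fixed $k\geq 0$ and $m\ge\max(2,2k+1)$, a Gaussian matrix with $m$ rows has condition number $O(N^{4/(m-2k)}\log N)$, with probability $0.9$, on any prior with $N$ affine pieces of dimension at most $k$. Achieving $N^{4/(m-2k)-\varepsilon}$ is NP-hard, even when the optimum is at most $1+\varepsilon$. The case $k=0$ covers finite training sets. All reductions are deterministic.*

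## 1. Introduction

In compressed sensing with a generative prior, a signal is observed through
$$y=Ax,\qquad A\in\mathbb R^{m\times n},\qquad x\in R(G),$$
where $R(G)$ is the range of a network $G:\mathbb R^k\to\mathbb R^n$ [2, 3]. Raj, Li and Bresler [1] analyze projected gradient descent when the condition number $\beta/\alpha$ of $A$ on the secants of $R(G)$ is below 2. They then pose the problem of minimizing $\beta/\alpha$ for a given generator and a prescribed $m$. They replace it by an eigenvector computation, and report that the resulting matrix needs 5–10 times fewer rows than a Gaussian one. We ask what a better algorithm for their design problem could guarantee.

The baseline goes back to Whitney: $2k+1$ generic rows are injective on a $k$-dimensional model [4, 5]. Secant-based methods seek better projections for the data at hand [6, 7, 8]. Approximation algorithms are known for a different objective, the largest loss of length under an orthogonal projection [9, 10]. Worst-case dimension bounds for finite sets are well understood [11, 12], but they do not say whether an unusually good matrix can be found when one exists.

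Two hardness results are closest to ours. Chawin and Haviv [13] prove NP-hard rank gaps for approximate positive semidefinite completion. Matoušek and Sidiropoulos [14] treat arbitrary maps from $N$-point metric spaces into $\mathbb R^m$. For fixed $m\ge3$ they show that constant distortion is NP-hard to distinguish from $N^{c/m}$, for some $c>0$, whereas random projection gives about $N^{2/m}$ [15]. Both results concern finite data, on which one generic row is already injective. The hardness of embedding simplicial complexes [16] comes from the topology of the input, and so does not apply to a range homeomorphic to $\mathbb R^k$.

We prove that Whitney's bound is the exact limit of efficient design. For an injective ReLU generator, the least number of injective rows lies between $k$ and $2k+1$. For fixed $k\geq 2$, we show that the two extremes are NP-hard to distinguish. For fixed $m\geq\max(2,2k+1)$, we show that a Gaussian matrix attains the best possible approximation exponent, $4/(m-2k)$. For linear maps on finite sets, this is the sharp distortion exponent $2/m$. These are worst-case statements about all pairs of signals, and they do not conflict with the savings observed in [1] on image data.

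## 2. Problem Formulation

Norms are Euclidean unless marked otherwise. A map $f$ is a *$\delta$-isometry* if, for all $z,z'$,
$$(1-\delta)\|z-z'\|\le\|f(z)-f(z')\|\le(1+\delta)\|z-z'\|.$$

**Definition 1 (Restricted condition number).** For $S\subset\mathbb R^n$, let $\alpha$ and $\beta$ be the infimum and supremum of $\|A(x-x')\|^2/\|x-x'\|^2$ over distinct $x,x'\in S$. Put $\kappa(A,S)=\beta/\alpha$, with $\kappa=\infty$ if $\alpha=0$.

The design problem of [1, Section 4.2] is
$$\min_{A\in\mathbb R^{m\times n}}\kappa(A,S),\qquad S=R(G).\tag{1}$$
A deep network can hide part of its range behind a hard computation. We exclude this source of difficulty by giving the designer the whole range.

**Definition 2 (Explicit prior).** For $k\ge1$, a *$(k,N)$-prior* is the range of a ReLU network $G:\mathbb R^k\to\mathbb R^n$. It is given by the network together with $N$ polyhedra that cover $\mathbb R^k$ and on each of which $G$ is affine. A *$(0,N)$-prior* is a set of $N$ points. All data are rational.

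On such a prior, injectivity of a given matrix can be tested in polynomial time, by linear programming on each pair of pieces. Throughout, $k$, $m$ and $\varepsilon$ are constants, while $n$ and $N$ grow.

## 3. Proposed Construction

Fix $m\ge2$ and a rational $\delta\in(0,1/4]$, and put
$$r=\max(2,\lceil m/2\rceil),\qquad \gamma=1/(9m^2).$$
We build a nearly isometric copy of $\mathbb R^r$ in $\mathbb R^n$, with one region for each left vertex of a constraint graph. Within a region, every label of the vertex carries its own slowly rotating copy of the latent space. To avoid a collision there, a matrix must give substantial weight to a single label. Linear relations between the regions then force the chosen labels to satisfy many constraints.

### 3.1 Smooth Label Cover

A Label Cover instance is a bipartite multigraph on $\mathcal L\cup\mathcal R$, without isolated vertices, with a map $\pi_e:[p]\to[q]$ on each edge. A labeling satisfies $e=(u,v)$ if $\pi_e$ sends the label of $u$ to the label of $v$. The *value* is the largest fraction of edges satisfied by one labeling. The instance is *$\gamma$-smooth* if, for every $u\in\mathcal L$ and $\sigma\ne\sigma'$, at most a $\gamma$ fraction of the edges at $u$ have $\pi_e(\sigma)=\pi_e(\sigma')$.

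**Lemma 1 ([17, 18, 19]).** *For every $\gamma>0$ there are constants $p,q$ for which it is NP-hard to distinguish $\gamma$-smooth instances of value 1 from those of value at most $\gamma$.*

The appendix recalls the short derivation of smoothness.

### 3.2 Twists

Write $t_+=\max(t,0)$. In any dimension define
$$\phi(z)=\sum_j(|z_j|-1)_+,\qquad \psi(z)_i=(z_i-2\phi(z))_+-(-z_i-2\phi(z))_+ .$$
Then $\psi(z)=z$ for $\|z\|_\infty\le1$, and $\psi(z)=0$ for $\|z\|_\infty\ge2$. The map $\psi$ is a ReLU network with two hidden layers.

Let $H=(\mathbb R^r)^p\times\mathbb R^{m+1}$. A vector $h\in H$ has *label blocks* $h_1,\dots,h_p$ and a *length block* $h_0$. Let $\mathbb T\subset H$ consist of the vectors whose $p+1$ blocks all have norm 1. Let $E:\mathbb R^r\to H$ copy $z$ into every block. Here and below, short vectors are padded with zeros.

**Definition 3 (Twist).** A *twist* is a finite sum
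$$g(z)=Ez+\sum_i C_i\,\psi\big((z-a_i)/\lambda_i\big),$$
with rational matrices $C_i:\mathbb R^r\to H$, rational points $a_i$ and rational scales $\lambda_i>0$, such that each of the $p+1$ blocks of $g$ is a $\delta$-isometry.

The next lemma says that finitely many twists produce an exact collision for every linear map that vanishes somewhere on $\mathbb T$.

**Lemma 2.** *There is a finite family $\mathcal G$ of twists, depending only on $m,p,\delta$, each affine on the two cubes $\pm5e_1+[-2,2]^r$, with the following property. If a linear map $T:H\to\mathbb R^m$ vanishes at a point of $\mathbb T$, then*
$$Tg(5e_1+x)=Tg(-5e_1+y)\tag{2}$$
*for some $g\in\mathcal G$, $x\in[-1,1]^{\lceil m/2\rceil}$ and $y\in[-1,1]^{\lfloor m/2\rfloor}$. If $m$ is odd, (2) still holds after adding $s\,e_{\lceil m/2\rceil}$ to both $x$ and $y$, for any $s\in[0,1]$.*

### 3.3 The Generator

The family $\mathcal G$ is a constant of the reduction. Fix an integer $R_0\ge10r$ such that $g(z)=Ez$ for all $g\in\mathcal G$ and $\|z\|\ge R_0$.

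**Algorithm 1: From Label Cover to a generator**

1. Let $\mathcal W$ be the space of real arrays $\xi(w,\sigma)$, indexed by vertices and their labels, that satisfy
$$\xi(v,b)=\sum_{\sigma:\,\pi_e(\sigma)=b}\xi(u,\sigma),\qquad \sum_\sigma\xi(u,\sigma)=\sum_\sigma\xi(u',\sigma).\tag{3}$$
The first relation is imposed for all edges $e=(u,v)$ and $b\in[q]$, and the second for all $u,u'\in\mathcal L$. Compute the orthogonal projection $\Pi$ onto $\mathcal W$.

2. Put $\omega=\delta/(2p)$, and let $\mathbf 1_{w,\sigma}$ denote a coordinate array. For $u\in\mathcal L$ define $J_u:H\to\mathbb R^n$ by
$$J_uh=\Big(\omega\sum_{\sigma=1}^p(\Pi\mathbf 1_{u,\sigma})\otimes h_\sigma,\ \ h_0\Big).$$
By the second relation in (3), $E_*=J_uE$ does not depend on $u$.

3. Give each pair $(u,g)\in\mathcal L\times\mathcal G$ its own *center* $c_{u,g}$ on the first axis of $\mathbb R^r$, with consecutive centers $8R_0/\delta$ apart.

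4. Return
$$\Phi(z)=E_*z+\sum_{u,g}J_u\,(g-E)(z-c_{u,g}).$$

The algorithm runs in polynomial time. Its output is a rational ReLU network with two hidden layers, since the linear term can be carried through as $z_+-(-z)_+$. Near a center,
$$\Phi(c_{u,g}+z)=E_*c_{u,g}+J_ug(z)\qquad(\|z\|\le R_0).\tag{4}$$
Cut $\mathbb R^r$ into slabs containing one center each. Each slab splits into boundedly many polyhedra on which $\Phi$ is affine, so $\Phi$ has $O(|\mathcal L|)$ pieces.

Encoding Label Cover constraints as a subspace is a standard technique; see [20]. Nearly isometric maps that rotate slowly across scales go back to John [21].

## 4. Theoretical Study

All proofs are in the appendix.

### 4.1 The Injectivity Threshold

**Lemma 3.** *The map $\Phi$ built from a $\gamma$-smooth instance has the following properties.*

*(a) It is a $2\delta$-isometry.*

*(b) If the instance has value 1, some matrix $A_*$ with $r$ orthonormal rows has $\kappa(A_*,\Phi(\mathbb R^r))\le1+O(\delta)$, with an absolute implied constant.*

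*(c) If the value is at most $\gamma$, then for every matrix $A$ with $m$ rows there is $u\in\mathcal L$ such that $AJ_u$ vanishes at a point of $\mathbb T$.*

**Theorem 1.** *Fix $k\ge2$ and $\varepsilon\in(0,1)$. Consider $(k,N)$-priors whose generator $G$ has two hidden layers and is an $\varepsilon$-isometry. It is NP-hard to distinguish the following cases.*

- *Yes: some $A$ with $k$ orthonormal rows has $\kappa(A,R(G))\le1+\varepsilon$.*
- *No: no matrix with at most $2k$ rows is injective on $R(G)$.*

*Unless P = NP, no polynomial-time algorithm finds an injective matrix with at most $2k$ rows on every Yes instance.*

Neither count can be improved. Fewer than $k$ rows cannot be injective on a $k$-dimensional piece, and $2k+1$ generic rows always are injective. In the Yes case, the contraction factor $\beta/\alpha-1$ in [1, Theorem 1] is at most $\varepsilon$. In the No case, two signals have identical measurements, so no decoder recovers both.

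The assumption $k\ge2$ is needed. One row is injective on an embedded polygonal curve exactly when it has the same strict sign on all the oriented segments, and this is a linear program.

### 4.2 Conditioning Above the Threshold

**Theorem 2.** *Fix $k\ge0$, $m\ge\max(2,2k+1)$ and $\varepsilon>0$. For $(k,N)$-priors $S$, it is NP-hard to distinguish the following cases.*

- *Yes: some $A$ with $\max(2,\lceil m/2\rceil)$ orthonormal rows has $\kappa(A,S)\le1+\varepsilon$.*
- *No: every $A$ with at most $m$ rows has $\kappa(A,S)\ge N^{4/(m-2k)-\varepsilon}$.*

*Unless P = NP, no polynomial-time algorithm finds $m$ rows with $\kappa(A,S)<N^{4/(m-2k)-\varepsilon}$ on every Yes instance.*

The matching upper bound is the usual random projection argument (compare [15]). We include it to show that Theorem 2 is sharp.

**Proposition 1.** *Let $A$ have $m\ge2k+1$ rows of independent standard Gaussians, and let $S$ be a $(k,N)$-prior with $N\geq2$ and more than one point.*

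*(a) Almost surely $A$ is injective on $S$. With probability at least $0.9$,*
$$\kappa(A,S)=O\big(N^{4/(m-2k)}\log N\big).$$

*(b) Suppose $k=0$ and some matrix with $r'<m/2$ rows has condition number at most 2 on $S$. Then, with probability at least $0.9$, $\kappa(A,S)\le N^{2/(m-r')+o(1)}$.*

The optimum in (1) is at least 1. By part (a), a matrix drawn without looking at the prior therefore approximates (1) within $N^{4/(m-2k)+o(1)}$. By Theorem 2, no randomized polynomial-time method improves this exponent unless NP $\subseteq$ BPP.

In part (b) we have $2/(m-r')<4/m$. So for finite sets and $m\ge3$, the number of rows in the Yes case is also the smallest that permits this exponent in the search problem.

## 5. Conclusion

For fixed $k\ge2$ and explicit priors, the design problem of [1] has two regimes. With at most $2k$ rows, finding an injective matrix is NP-hard even when $k$ rows are nearly perfect. With any fixed larger number of rows, Gaussian measurements attain the optimal approximation exponent. A guarantee for designed measurements must therefore assume more about the generator than small depth, explicit pieces or near-isometry. Our results do not address recovery of most signals under the latent distribution. It remains to identify a property of trained generators that explains the savings seen in practice.

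## Appendix: Proofs

### A.1 Proof of Lemma 1

Without smoothness, the statement follows from the PCP theorem [17] and parallel repetition [18]. We add smoothness following Khot [19].

Put $\ell=\lceil1/\gamma\rceil$. For each tuple of old edges $e_j=(u_j,v_j)$, $j\le\ell$, and each $i\le\ell$, create an edge from $(u_1,\dots,u_\ell)$ to $(i;u_1,\dots,v_i,\dots,u_\ell)$. Labels are tuples of old labels. The new edge map applies $\pi_{e_i}$ in coordinate $i$ and keeps the other coordinates.

Two labels that differ in coordinate $j$ can collide only if $i=j$, which gives smoothness. Value 1 is preserved. Fixing $i$ and the edges $e_j$ with $j\ne i$ turns any new labeling into an old one, so the value does not increase. ∎

### A.2 Proof of Lemma 2

**Reduction to a compact set.** Let $\mathcal K$ be the set of maps $T:H\to\mathbb R^m$ that have orthonormal rows and vanish somewhere on $\mathbb T$. This set is compact. If an arbitrary $T$ vanishes at $h\in\mathbb T$, its row space lies in some $m$-dimensional subspace of $h^\perp$. Its kernel then contains the kernel of a member of $\mathcal K$, so it suffices to treat $\mathcal K$.

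Fix $T\in\mathcal K$ and $h\in\mathbb T$ with $Th=0$. We construct one twist that works on a neighborhood of $T$.

**Rotating a secant into the kernel.** Let $\mathcal F$ be the set of linear maps $\mathbb R^r\to H$ whose label blocks lie in $SO(r)$ and whose length block has orthonormal columns. It contains $E$, and it is path connected because $m+1>r$. Since $r\ge2$, some $F\in\mathcal F$ has $Fe_1=h$.

Let $L$ be the Lipschitz constant of $\psi$ on $\mathbb R^r$. Choose $E=F^0,F^1,\dots,F^\ell=F$ in $\mathcal F$ so that every block of $F^i-F^{i-1}$ has operator norm at most $\delta/(9L)$. Put
$$\lambda_i=10\cdot4^{\ell-i},\qquad \psi^i(z)=\lambda_i\psi(z/\lambda_i),\qquad \bar g(z)=Ez+\sum_{i=1}^\ell(F^i-F^{i-1})\psi^i(z).$$
Then $\bar g(z)=Fz$ on $[-10,10]^r$.

Take $z,z'$ with $\|z\|_\infty\ge\|z'\|_\infty$, and let $j$ be the number of indices $i$ with $\lambda_i\ge\|z\|_\infty$. We split the terms of $\bar g(z)-\bar g(z')$ into three groups.

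- The term $E$ and the terms with $i\le j$ add up to $F^j(z-z')$.
- For $i=j+1$ we have $\|\psi^i(z)-\psi^i(z')\|\le L\|z-z'\|$.
- For $i\ge j+2$ we have $\psi^i(z)=0$ and $\|\psi^i(z')\|\le2L\lambda_i$. If any such $\psi^i(z')$ is nonzero, then $\|z'\|_\infty<\lambda_{j+1}/2$, and so $\|z-z'\|\ge\lambda_{j+1}/2$. In that case these norms sum to at most $2L\lambda_{j+1}/3\le2L\|z-z'\|$.

Thus every block of $\bar g(z)-\bar g(z')-F^j(z-z')$ has norm at most $(\delta/3)\|z-z'\|$. Every block of $\bar g$ is therefore a $\delta/3$-isometry.

**Making the collision stable.** For linear maps $W^\pm:\mathbb R^r\to H$, set
$$g(z)=\bar g(z)+2W^+\psi\big((z-5e_1)/2\big)+2W^-\psi\big((z+5e_1)/2\big).$$
When $W^\pm$ are small, the blocks of $g$ are $2\delta/3$-isometries. Every $\psi$-term is affine on both cubes $\pm5e_1+[-2,2]^r$. For $x,y\in[-2,2]^r$,
$$g(5e_1+x)-g(-5e_1+y)=10Fe_1+(F+W^+)x-(F+W^-)y.\tag{5}$$

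Consider the $m$ vectors $(F+W^+)e_i$ for $i\le\lceil m/2\rceil$ and $(F+W^-)e_i$ for $i\le\lfloor m/2\rfloor$. They can be varied independently over open sets. Since $T$ is onto, the determinant of their images under $T$ is a nonzero polynomial in these vectors. Choose small $W^\pm$ at which it does not vanish. If $m$ is odd, the column $W^-e_{\lceil m/2\rceil}$ is still free, and we set it equal to $W^+e_{\lceil m/2\rceil}$.

By (5), equation (2) is now a nonsingular linear system in $m$ unknowns. Its solution is $x=y=0$, because $TFe_1=0$.

Replace $F^1,\dots,F^\ell,W^\pm$ by nearby rational matrices, keeping the two columns equal when $m$ is odd. Formula (5) holds with the new matrices. For a small enough change, $g$ is a twist, the system is nonsingular, and its solution lies in $(-1,1)^m$. The last two properties persist for all maps close to $T$. For odd $m$, the equal columns make (5) invariant under the common shift.

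Finitely many of these neighborhoods cover $\mathcal K$, and their twists form $\mathcal G$. ∎

### A.3 Heavy Labels

For matrices $V_1,\dots,V_\ell\in\mathbb R^{m\times r}$, write $|\theta|_V=\sum_j\|V_j^T\theta\|$. Call $j$ *$\tau$-heavy* if $\|V_j^T\theta\|>\tau|\theta|_V$ for some $\theta\in\mathbb R^m$.

**Lemma 4.** *(i) At most $m/\tau$ indices are $\tau$-heavy.*

*(ii) If $r\ge2$ and no unit vectors $h_j$ satisfy $\sum_jV_jh_j=0$, then some index is $1/(2m)$-heavy.*

Part (i) is the standard bound on $\ell_1$ sensitivities (compare [22]). Part (ii) uses a second-order perturbation familiar from low-rank semidefinite programming (compare [23]).

*Proof.* (i) Pass to the quotient by the kernel of the seminorm $|\cdot|_V$. Auerbach's lemma gives a basis $(\theta_i)$ of at most $m$ vectors with $|\theta_i|_V=1$, in which every coefficient of any $\theta$ is at most $|\theta|_V$ in absolute value. Put $w_j=\sum_i\|V_j^T\theta_i\|$. Then $\|V_j^T\theta\|\le w_j|\theta|_V$ and $\sum_jw_j\le m$. Every $\tau$-heavy index has $w_j>\tau$.

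(ii) Choose unit vectors $h_j$ that minimize the norm of $\theta=\sum_jV_jh_j$. Stationarity gives $V_j^T\theta=t_jh_j$ for some scalars $t_j$, and $\sum_jt_j=\|\theta\|^2>0$.

Suppose $m+1$ indices have $t_j>0$. For these indices choose unit vectors $b_j\perp h_j$, and coefficients $c_j$, not all zero, with $\sum_jc_jV_jb_j=0$. Replace $h_j$ by $\cos(sc_j)h_j+\sin(sc_j)b_j$. The sum is unchanged to first order in $s$, and its squared norm becomes
$$\|\theta\|^2-s^2\sum_jc_j^2t_j+O(s^3).$$
This contradicts minimality.

So at most $m$ of the $t_j$ are positive. Their sum exceeds $\frac12\sum_j|t_j|=\frac12|\theta|_V$, and hence one of them exceeds $|\theta|_V/(2m)$. ∎

### A.4 Proof of Lemma 3

We first record a gluing fact. Let $f_c$, one for each center $c$, be $\delta$-isometries that agree with a common linear isometry $I_0$ on $\|z\|\ge R_0$. Then
$$z\mapsto I_0z+\sum_c(f_c-I_0)(z-c)\tag{6}$$
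is a $\delta$-isometry.

Indeed, $f_c-I_0$ is 3-Lipschitz, so its values have norm at most $3R_0$. If $z,z'$ lie in the radius-$R_0$ balls around two different centers, then $\|z-z'\|\ge6R_0/\delta$. The sum in (6) then changes their difference by at most $6R_0\le\delta\|z-z'\|$. Otherwise (6) agrees on $\{z,z'\}$ with a translate of a single $f_c$.

**(a)** The length block of $\Phi$ has the form (6), so it is a $\delta$-isometry. On each slab, the remaining coordinates have Lipschitz constant at most $\omega\sqrt p\,(1+\delta)\le\delta$. By continuity this bound holds on all of $\mathbb R^r$, which gives (a).

**(b)** Let $\xi_*$ be the indicator array of a satisfying labeling, with label $\sigma_u$ at $u$. It satisfies (3), so $\Pi\xi_*=\xi_*$. The matrix
$$B=\omega^{-1}\big(\xi_*^T\otimes I_r,\ \ 0\big)$$
therefore obeys $BJ_uh=h_{\sigma_u}$. Hence $B\Phi$ has the form (6) and is a $\delta$-isometry. Together with (a), this gives
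$$\kappa(B,\Phi(\mathbb R^r))\le\left(\frac{(1+\delta)(1+2\delta)}{(1-\delta)(1-2\delta)}\right)^2 .$$
The rows of $B$ are orthogonal and have equal norms, so a scalar multiple of $B$ serves as $A_*$.

**(c)** Suppose that no $AJ_u$ vanishes on $\mathbb T$. Define $V_{w,\sigma}\in\mathbb R^{m\times r}$ by
$$V_{w,\sigma}z=A\big(\omega(\Pi\mathbf 1_{w,\sigma})\otimes z,\ 0\big),$$
and put $|\theta|_w=\sum_\sigma\|V_{w,\sigma}^T\theta\|$. For every edge $e=(u,v)$, the first relation in (3) gives
$$V_{v,b}=\sum_{\sigma:\,\pi_e(\sigma)=b}V_{u,\sigma},\qquad\text{and hence}\qquad|\theta|_v\le|\theta|_u.\tag{7}$$

The length block has dimension $m+1$, so $A(0,h_0)=0$ for some unit vector $h_0$. It follows that no unit vectors $h_\sigma$ satisfy $\sum_\sigma V_{u,\sigma}h_\sigma=0$. By Lemma 4(ii), each $u\in\mathcal L$ has a label $\sigma_u$ and a vector $\theta$, depending on $u$, with
$$\|V_{u,\sigma_u}^T\theta\|>|\theta|_u/(2m).$$

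For an edge $e$ at $u$, let $M_e$ be the sum of $\|V_{u,\sigma}^T\theta\|$ over the labels $\sigma\ne\sigma_u$ with $\pi_e(\sigma)=\pi_e(\sigma_u)$. By smoothness, the average of $M_e$ is at most $\gamma|\theta|_u$. So at least half of the edges at $u$ have $M_e\le2\gamma|\theta|_u\le|\theta|_u/(4m)$. For such an edge $e=(u,v)$, relation (7) gives
$$\|V_{v,\pi_e(\sigma_u)}^T\theta\|>\frac{|\theta|_u}{4m}\ge\frac{|\theta|_v}{4m}.$$
Thus $\pi_e(\sigma_u)$ is $1/(4m)$-heavy at $v$. By Lemma 4(i), $v$ has at most $4m^2$ such labels.

Label each $u$ by $\sigma_u$. Label each $v$ by a uniformly random $1/(4m)$-heavy label, or arbitrarily if it has none. The expected fraction of satisfied edges is at least $1/(8m^2)>\gamma$, a contradiction. ∎

### A.5 Proof of Theorem 1

Take $m=2k$, so that $r=k$. Take $\delta$ small in terms of $\varepsilon$, and let $G=\Phi$. By Lemma 3(a), $G$ is an $\varepsilon$-isometry. By Lemma 3(b), instances of value 1 give the Yes case.

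Suppose the value is at most $\gamma$, and let $A$ have at most $2k$ rows. Pad it with zero rows. Lemma 3(c) and Lemma 2, applied to $T=AJ_u$, combine with (4) to give a center $c$ and points $x,y$ with
$$A\Phi(c+5e_1+x)=A\Phi(c-5e_1+y).\tag{8}$$
The two arguments differ and $\Phi$ is injective, so this is the No case. Lemma 1 now gives NP-hardness.

A polynomial-time search algorithm would distinguish the two cases, because its output can be tested for injectivity. ∎

### A.6 Proof of Theorem 2

We may assume $\varepsilon<4/(m-2k)$. Let $d=\lfloor m/2\rfloor$, so that $d\geq\max(1,k)$. For an integer $Q\ge2$, put $t=Q^{-2}$ and $\Gamma=[-1,1]\cap t\mathbb Z$. If $m$ is even, let $X=Y=\Gamma^d$. If $m$ is odd, let
$$X=\Gamma^d\times\big([-1,1]\cap Q^{-1}\mathbb Z\big),\qquad Y=\Gamma^d\times\big([0,Q^{-1}]\cap t\mathbb Z\big).$$
Let $Z$ be the union, over all centers $c$, of the grids $c+5e_1+X$ and $c-5e_1+Y$.

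**The prior.** Letting the first $k$ coordinates vary freely, we cover $Z$ by
$$M=O\big(|\mathcal L|\,t^{-(m-2k)/2}\big)$$
cubes $b_i+[-1,1]^k\subset\mathbb R^r$. For $k=0$ take $S=\Phi(Z)$. For $k\ge1$ define $P:\mathbb R^k\to\mathbb R^r$ by
$$P(\zeta)=\sum_{i=1}^M\Big[\big(1-\phi(\zeta-4ie_1)\big)_+\,b_i+\psi(\zeta-4ie_1)\Big],$$
and take $S=R(\Phi\circ P)$. The supports of the summands have disjoint interiors. Thus $P$ has $O(M)$ pieces, and its range contains all $M$ cubes. In both cases
$$\Phi(Z)\subseteq S\subseteq\Phi(\mathbb R^r),\qquad N=O\big(|\mathcal L|^2\,t^{-(m-2k)/2}\big).\tag{9}$$

**Yes case.** For small $\delta$, this follows from (9) and Lemma 3(b).

**No case.** Let $A$ have $m$ rows, and let $\alpha,\beta$ be its constants on $\Phi(Z)$. As in A.5, we obtain a collision (8). If $m$ is odd, add $se_{d+1}$ to both $x$ and $y$, choosing $s\in[0,Q^{-1})$ so that $x_{d+1}+s\in Q^{-1}\mathbb Z$. By Lemma 2 the collision persists. Now round $x$ to $X$ and $y$ to $Y$. Each coordinate changes by at most $t$.

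The map $\Phi$ is affine on both cubes $c\pm5e_1+[-2,2]^r$. Every coordinate direction used in the rounding is parallel to the difference of two points in the corresponding grid. Since $\Phi$ is 2-Lipschitz, the derivative of $A\Phi$ in such a direction has norm at most $2\sqrt\beta$.

The images of the rounded points under $A\Phi$ are therefore at most $4rt\sqrt\beta$ apart. The points themselves are at least 8 apart, so their images under $\Phi$ are at least 4 apart. Hence $\alpha\le(rt)^2\beta$, and
$$\kappa(A,S)\ge\kappa(A,\Phi(Z))\ge(rt)^{-2}.$$
Take $Q=(|\mathcal L|+1)^C$ for a large constant $C$. By (9), the last quantity is at least $N^{4/(m-2k)-\varepsilon}$, and the reduction takes polynomial time.

For the search statement, evaluate the returned matrix on the finite set $\Phi(Z)$, which has polynomial size. ∎

### A.7 Proof of Proposition 1

Constants in this proof may depend on $m$.

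**(a)** The differences of points of $S$ lie in at most $N^2$ linear subspaces, each of dimension $j\le2k+1$. In an orthonormal basis of one of them, $A$ is an $m\times j$ Gaussian matrix. It is therefore almost surely injective there.

If its least singular value is at most $s\le1$, then some column lies within $s\sqrt j$ of the span of the others. That distance is the norm of a standard Gaussian vector in $m-j+1\ge m-2k$ dimensions. So the event has probability $O(s^{m-2k})$.

Take $s$ to be a small multiple of $N^{-2/(m-2k)}$. By a union bound, with probability at least $0.9$ all the least singular values exceed $s$ and all the squared Frobenius norms are $O(\log N)$.

**(b)** We use well-separated pair decompositions [24]. For $N$ points in $\mathbb R^{r'}$ and $s\ge1$, there is a list of $O(s^{r'}N)$ pairs of these points such that every distinct pair $x,y$ has a listed pair $x_0,y_0$ with
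$$\|x-x_0\|,\ \|y-y_0\|\le\|x_0-y_0\|/s .$$
The assumed matrix transfers this statement to $S$, at the cost of a constant factor.

Choose $\Lambda=O(\sqrt{\log N})$ so that, with probability at least $0.95$, $A$ is $\Lambda$-Lipschitz on $S$. The probability that some listed pair has $\|A(x_0-y_0)\|<(4\Lambda/s)\|x_0-y_0\|$ is $O(Ns^{r'}(\Lambda/s)^m)$. This is at most $0.05$ for a suitable $s=N^{1/(m-r')+o(1)}$. Outside the two failure events, every pair satisfies
$$\|A(x-y)\|\ge\frac{2\Lambda}{s}\|x_0-y_0\|\ge\frac{2\Lambda}{3s}\|x-y\|.$$
Hence $\kappa(A,S)=O(s^2)$. ∎

## References

[1] A. Raj, Y. Li, Y. Bresler. GAN-based projector for faster recovery with convergence guarantees in linear inverse problems. arXiv:1902.09698.

[2] A. Bora, A. Jalal, E. Price, A. Dimakis. Compressed sensing using generative models. ICML, 2017.

[3] V. Shah, C. Hegde. Solving linear inverse problems using GAN priors. ICASSP, 2018.

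[4] H. Whitney. Differentiable manifolds. Ann. of Math., 1936.

[5] Y. Lu, M. Do. A theory for sampling signals from a union of subspaces. IEEE Trans. Signal Process., 2008.

[6] D. Broomhead, M. Kirby. A new approach to dimensionality reduction: theory and algorithms. SIAM J. Appl. Math., 2000.

[7] H. Kvinge, E. Farnell, M. Kirby, C. Peterson. A GPU-oriented algorithm design for secant-based dimensionality reduction. ISPDC, 2018.

[8] C. Hegde, A. Sankaranarayanan, W. Yin, R. Baraniuk. NuMax: a convex approach for learning near-isometric linear embeddings. IEEE Trans. Signal Process., 2015.

[9] E. Grant, C. Hegde, P. Indyk. Nearly optimal linear embeddings into very low dimensions. GlobalSIP, 2013.

[10] K. Sheth, D. Garg, A. Dasgupta. Improved linear embeddings via Lagrange duality. arXiv:1711.11527.

[11] K. G. Larsen, J. Nelson. The Johnson–Lindenstrauss lemma is optimal for linear dimensionality reduction. arXiv:1411.2404.

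[12] V. Jain. The sharp dimension bound in the Johnson–Lindenstrauss lemma. arXiv:2608.13782.

[13] D. Chawin, I. Haviv. New hardness results for low-rank matrix completion. arXiv:2506.18440.

[14] J. Matoušek, A. Sidiropoulos. Inapproximability for metric embeddings into $\mathbb R^d$. arXiv:0807.2472.

[15] J. Matoušek. Bi-Lipschitz embeddings into low-dimensional Euclidean spaces. Comment. Math. Univ. Carolin., 1990.

[16] J. Matoušek, M. Tancer, U. Wagner. Hardness of embedding simplicial complexes in $\mathbb R^d$. J. Eur. Math. Soc., 2011.

[17] S. Arora, C. Lund, R. Motwani, M. Sudan, M. Szegedy. Proof verification and the hardness of approximation problems. J. ACM, 1998.

[18] R. Raz. A parallel repetition theorem. SIAM J. Comput., 1998.

[19] S. Khot. Hardness results for coloring 3-colorable 3-uniform hypergraphs. FOCS, 2002.

[20] V. Guruswami, P. Raghavendra, R. Saket, Y. Wu. Bypassing UGC from some optimal geometric inapproximability results. ACM Trans. Algorithms, 2016.

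[21] F. John. Rotation and strain. Comm. Pure Appl. Math., 1961.

[22] A. Dasgupta, P. Drineas, B. Harb, R. Kumar, M. Mahoney. Sampling algorithms and coresets for $\ell_p$ regression. SIAM J. Comput., 2009.

[23] N. Boumal, V. Voroninski, A. Bandeira. The non-convex Burer–Monteiro approach works on smooth semidefinite programs. NIPS, 2016.

[24] P. Callahan, S. R. Kosaraju. A decomposition of multidimensional point sets with applications to $k$-nearest-neighbors and $n$-body potential fields. J. ACM, 1995.
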